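# Matchings in Place of Golfing: A Short Proof of the Recovery Guarantee for Transductive Pairwise Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Yang and Jin for transductive pairwise classification from pairwise similarities. Their algorithm completes a sub-matrix of pairwise labels by nuclear norm minimization and extends it to all examples through the leading eigenvectors of a similarity matrix. Their analysis rests on the general theory of matrix completion. We give a short, self-contained proof of their main theorem that avoids this theory. The key observation is that a perfect matching among the observed ones turns every optimal completion into a matrix of inner products of unit vectors, and the other observations then determine these inner products. The proof needs fewer observed labels than the original theorem and gives a slightly smaller error bound and failure probability.

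## 1 Introduction

In pairwise classification one decides, for each pair of examples, whether the two share a class. Yang and Jin [21] studied a transductive version, in which similarities are known for all $n$ examples but true pairwise labels are revealed only inside a random group of $m$ examples. Their main result [21, Theorem 3] bounds the error of a two-step estimate of the full label matrix by the distance between the class indicators and the top eigen-space of the similarity matrix.

The hard part is to show that the first step, nuclear norm minimization, recovers the $m\times m$ label sub-matrix exactly. The proofs we know deduce this from a completion theorem for arbitrary incoherent matrices. Such a theorem requires a near-isometry on a tangent space and a dual certificate assembled from a sequence of random corrections.

In this paper we show that label matrices need neither. It is enough that the observed entries meet every rectangle in an explicit list. Sufficiency follows from Hall's marriage theorem and one sum of squares, and a union bound shows that random observations meet all the rectangles. We also prove the one concentration inequality that we use. Apart from Hall's theorem, only textbook linear algebra, calculus and probability are assumed.

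In summary, we obtain the theorem of Yang and Jin at full strength, constants included. If $p$ is the proportion of the smallest class, the required number of labels drops from $\lceil 512/p^2\rceil m\log^2(2m)$ to $(24/p)\,m\log(2m)$.

## 2 Related Work

The proof outlined in [21, Section 4] has three ingredients: Recht's completion theorem [17], a row-sampling lemma from the analysis of the Nyström method (see [10]), and a perturbation argument through an intermediate matrix.

Exact completion by the nuclear norm goes back to Candès and Recht [4]. The shortest general proof we know is Recht's, which combines the golfing scheme of Gross [11] with several operator Bernstein estimates. Chen [6] and Ding and Chen [8] improved the sample size. Recently Hariri [14] and Yan et al. [20] reached the optimal order, using trace moments of a polynomial certificate and a U-statistic certificate, respectively. Their theorems already give the order $m\log m/p$ for label matrices, so we do not claim this rate as new. Our contribution is the direct proof for label matrices, which we have not found in the literature.

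Several ideas in our completion argument have precedents. The factored form of the nuclear norm is standard [18]. Bai et al. [2, Lemma A.5] record that an observed diagonal determines the least nuclear norm of a completion, and our matching plays the role of that diagonal. Unique completion of Gram matrices is studied in [16]. Connectivity of the observations is necessary already in rank one [4], although the nuclear norm can fail even when the rank-one completion is unique [7]. Our condition inside each class is the classical notion of full indecomposability [3]. Verifying Hall's condition by counting empty rectangles goes back to Erdős and Rényi [9].

The tools for the second step are known. Lemma 2 is a case of the matrix Chernoff bound for sampling without replacement [19]. We prove it by the method of Ahlswede and Winter [1] and Hoeffding's comparison of sampling schemes [15, 12], with a short rank-one computation in place of the Golden–Thompson inequality. Our error estimate adapts the oblique projection bound of discrete empirical interpolation [5].

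## 3 The Problem and the Algorithm

We recall the setting and the estimator of [21].

### 3.1 Problem Definition

The examples $[n]=\{1,\dots,n\}$ fall into $r$ nonempty classes. Let $G\in\{0,1\}^{n\times r}$ have the class indicators $\mathbf g_1,\dots,\mathbf g_r$ as columns. The label matrix is $Z=GG^\top$.

The labeled examples form a uniformly random $m$-element subset $L\subseteq[n]$. Let $R\in\{0,1\}^{m\times n}$ select the coordinates in $L$, so that $RR^\top=I$, and put $\widehat Z=RZR^\top$. We observe $\widehat Z$ on a uniformly random $N$-element subset $\Sigma\subseteq[m]\times[m]$, drawn independently of $L$. The task is to estimate $Z$ from these entries and a fixed similarity matrix $S$.

### 3.2 The Algorithm of Yang and Jin

Let $U\in\mathbb R^{n\times s}$ consist of the top $s$ orthonormal eigenvectors of $S$, and let $\widehat U=RU$.

**Recover the sub-matrix.** With $\|\cdot\|_{tr}$ the nuclear norm, find a solution $M$ of
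$$
\min_{M\in\mathbb R^{m\times m}}\|M\|_{tr}\quad\text{subject to}\quad M_{ij}=\widehat Z_{ij}\ \text{ for all }(i,j)\in\Sigma. \tag{1}
$$

**Estimate the label matrix.** With $\widehat U^\dagger=(\widehat U^\top\widehat U)^\dagger\widehat U^\top$, output
$$
Z'=(U\widehat U^\dagger)\,M\,(U\widehat U^\dagger)^\top. \tag{2}
$$

## 4 Theoretical Results

Let $p_k$ be the fraction of all examples in class $k$, and write $p=\min_kp_k$ and $p_{\max}=\max_kp_k$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. The coherence of $U$ and its approximation error are
$$
\mu_s=\frac ns\max_{i}\sum_{j=1}^sU_{ij}^2,\qquad
\varepsilon=\sum_{k=1}^r\|\mathbf g_k-UU^\top\mathbf g_k\|^2 .
$$

The theorems are numbered as in [21]. The first concerns the sub-matrix.

**Theorem 1.** *If $N\ge(24/p)\,m\log(2m)$, then with probability at least $1-m^{-2}$ the only solution of (1) is $\widehat Z$.*

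The second gives exact recovery when the eigenvectors span the class indicators.

**Theorem 2.** *Let $N\ge(24/p)\,m\log(2m)$ and $m\ge8\mu_ss\log(m^2s)$. If $\varepsilon=0$, then $Z'=Z$ with probability at least $1-2m^{-2}$.*

The main theorem allows any $\varepsilon$.

**Theorem 3.** *Let $N\ge(24/p)\,m\log(2m)$ and $m\ge8\mu_ss\log(m^2s)$. With probability at least $1-2m^{-2}$,*
$$
\|Z'-Z\|_F\le\frac{2n\varepsilon}{m}+2\sqrt2\,n\sqrt{\frac{p_{\max}\,\varepsilon}{m}} .
$$

Theorem 3 of [21] has the same condition on $m$ and the stronger condition $N\ge\lceil512/p^2\rceil m\log^2(2m)$. It gives the bound
$$
\varepsilon+\frac{2n\varepsilon}{m}+2\sqrt2\,n\sqrt{\frac\varepsilon m}
$$
with probability at least $1-\sum_ke^{-mp_k}-3m^{-2}$. It therefore follows from Theorem 3 above. Theorems 1 and 2 likewise imply their counterparts.

**Sketch of Proofs.** Lemma 1 shows that (1) succeeds whenever $\Sigma$ meets certain rectangles. Lemma 2 is a lower tail bound for sampled vectors. In dimension one it shows that every class is well represented in $L$, and a union bound over the rectangles then gives Theorem 1. In dimension $s$ it bounds $\widehat U^\top\widehat U$ from below, and Pythagoras' theorem then gives Theorem 3. Theorem 2 is the case $\varepsilon=0$.

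## 5 Detailed Proofs

### 5.1 Completion from a Matching

Suppose that every class occurs in $L$, and let $C_1,\dots,C_r$ be the resulting partition of $[m]$. A *test rectangle* is a set of one of two forms:

- $A\times B$, where $A,B$ are nonempty subsets of the same $C_k$ and $|A|+|B|=|C_k|$;
- $C_k\times C_l$, where $k,l\in[r]$.

We use Hall's theorem [13]: a finite bipartite graph with sides of equal size has a perfect matching if every set $A$ of left vertices has at least $|A|$ neighbors.

**Lemma 1.** *If $\Sigma$ meets every test rectangle, then $\widehat Z$ is the only solution of (1).*

*Proof.* For $A\subseteq C_k$, let $\Gamma(A)$ be the set of $j\in C_k$ such that $(i,j)\in\Sigma$ for some $i\in A$. Then
$$
|\Gamma(A)|>|A|\qquad\text{whenever }\emptyset\ne A\subsetneq C_k. \tag{3}
$$
Otherwise $C_k\setminus\Gamma(A)$ would contain a set $B$ of size $|C_k|-|A|$, and $\Sigma$ would miss $A\times B$. Also $\Gamma(C_k)=C_k$: apply (3) to a set of size $|C_k|-1$, or use the rectangle $C_k\times C_k$ if $|C_k|=1$. By Hall's theorem there is a permutation $\pi$ of $[m]$ that preserves each class and has $(i,\pi(i))\in\Sigma$ for all $i$.

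The matrix $\widehat Z$ is feasible and positive semidefinite, so $\|\widehat Z\|_{tr}=\operatorname{tr}\widehat Z=m$. Let $M$ be any feasible matrix with $\|M\|_{tr}\le m$. We must show that $M=\widehat Z$.

Take a singular value decomposition $M=P\Lambda Q^\top$, and let $x_i$ and $y_j$ be the rows of $P\Lambda^{1/2}$ and $Q\Lambda^{1/2}$. Then $M_{ij}=\langle x_i,y_j\rangle$ and $\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\|M\|_{tr}$. Since $M_{i,\pi(i)}=1$ for all $i$,
$$
\sum_{i=1}^m\|x_i-y_{\pi(i)}\|^2=2\|M\|_{tr}-2m\le0. \tag{4}
$$
Hence $x_i=y_{\pi(i)}$, and this is a unit vector because $\langle x_i,y_{\pi(i)}\rangle=1$. Unit vectors with inner product one are equal. So every observed one, at $(i,j)$ say, forces $x_i=y_j$.

Let $w_k$ be one of the vectors $x_i$ with $i\in C_k$, and let $A=\{i\in C_k:x_i=w_k\}$. Then
$$
\Gamma(A)\subseteq\{j\in C_k:y_j=w_k\}=\pi(A),
$$
so $A=C_k$ by (3). Thus $x_i=y_i=w_k$ for all $i\in C_k$, and $M$ is constant on each block $C_k\times C_l$. So is $\widehat Z$, and each block contains an observed entry. Therefore $M=\widehat Z$. ∎

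### 5.2 Sampling the Examples

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\|v_i\|\le1$ and $\frac1n\sum_iv_iv_i^\top=\alpha I$. Then $W=\sum_{i\in L}v_iv_i^\top$ satisfies*
$$
\Pr\big[\lambda_{\min}(W)\le\alpha m/2\big]\le d\,e^{-\alpha m/8}.
$$

*Proof.* Put $c=1-1/e$. We first show that, for symmetric $X$ and $\|v\|\le1$,
$$
\operatorname{tr}e^{-X-vv^\top}\le\operatorname{tr}e^{-X}-c\,v^\top e^{-X}v. \tag{5}
$$
Let $X_t=X+tvv^\top$ and $h(t)=v^\top e^{-X_t}v$. The formula for the derivative of a matrix exponential gives
$$
\frac{d}{dt}e^{-X_t}=-\int_0^1e^{-\tau X_t}\,vv^\top e^{-(1-\tau)X_t}\,d\tau .
$$
Taking traces, $\frac d{dt}\operatorname{tr}e^{-X_t}=-h(t)$. For $0<\tau<1$, Hölder's inequality in an eigenbasis of $X_t$ gives $v^\top e^{-\tau X_t}v\le h(t)^\tau\|v\|^{2(1-\tau)}\le h(t)^\tau$. Hence
$$
-h'(t)=\int_0^1(v^\top e^{-\tau X_t}v)(v^\top e^{-(1-\tau)X_t}v)\,d\tau\le h(t).
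$$
So $h(t)\ge e^{-t}h(0)$, and integrating over $[0,1]$ proves (5).

Now draw $i_1,\dots,i_m$ independently and uniformly from $[n]$, and let $V=\sum_tv_{i_t}v_{i_t}^\top$. By (5), each new summand multiplies the expected trace exponential by at most $1-c\alpha\le e^{-c\alpha}$. Thus $\mathbb E\operatorname{tr}e^{-V}\le d\,e^{-c\alpha m}$.

Generate $L$ as a uniformly random $m$-element set containing $i_1,\dots,i_m$. By symmetry $L$ is uniform, and given $L$ each $i_t$ is uniform on $L$. Hence $W=\mathbb E[V\mid L]$. In an orthonormal eigenbasis $q_1,\dots,q_d$ of $W$, two uses of Jensen's inequality give
$$
\operatorname{tr}e^{-W}=\sum_je^{-q_j^\top Wq_j}
\le\mathbb E\Big[\sum_je^{-q_j^\top Vq_j}\,\Big|\,L\Big]
\le\mathbb E\Big[\sum_jq_j^\top e^{-V}q_j\,\Big|\,L\Big]
=\mathbb E[\operatorname{tr}e^{-V}\mid L].
$$
If $\lambda_{\min}(W)\le\alpha m/2$, then $\operatorname{tr}e^{-W}\ge e^{-\alpha m/2}$. By Markov's inequality this has probability at most $d\,e^{-(c-1/2)\alpha m}$, and $c-1/2>1/8$. ∎

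### 5.3 Proof of Theorem 1

Since $N\le m^2$, the hypothesis gives $mp\ge24\log(2m)$. In particular $r\le1/p\le m$. Apply Lemma 2 to the entries of $\mathbf g_k$, with $d=1$ and $\alpha=p_k$. Except with probability $re^{-mp/8}\le1/(8m^2)$, every class has $|C_k|\ge mp/2$. Fix such an $L$.

Consider a test rectangle with side lengths $a\le b$, so that $b\ge mp/4$. Draw the elements of $\Sigma$ one at a time. As long as the rectangle has been missed, the next draw hits it with probability at least $ab/m^2$. So $\Sigma$ misses it with probability at most
$$
e^{-Nab/m^2}\le e^{-aNp/(4m)}\le(2m)^{-6a}.
$$
The number of test rectangles with shorter side $a$ is at most $2\sum_k\binom{|C_k|}{a}^2+r^2\le3m^{2a}$. The probability that some test rectangle is missed is therefore at most
$$
\sum_{a\ge1}3m^{2a}(2m)^{-6a}=\frac{3}{64m^4-1}\le\frac1{2m^2}.
$$
The two failure probabilities sum to less than $m^{-2}$, and Lemma 1 finishes the proof. ∎

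### 5.4 Proof of Theorems 2 and 3

Let $H=\widehat U^\top\widehat U$. Apply Lemma 2 to the rows of $\sqrt{n/(\mu_ss)}\,U$, with $d=s$ and $\alpha=1/(\mu_ss)$. It gives $\lambda_{\min}(H)\ge m/(2n)$, except with probability $se^{-m/(8\mu_ss)}\le m^{-2}$. By Theorem 1, this bound and $M=\widehat Z$ hold together with probability at least $1-2m^{-2}$. Assume both.

Put $K=H^{-1}\widehat U^\top R$. Then $KU=I$ and $KK^\top=H^{-1}$, so
$$
(K-U^\top)(K-U^\top)^\top=H^{-1}-I,\qquad\text{and hence}\qquad\|K-U^\top\|^2\le\frac{2n}m-1.
$$
The residual $G_\perp=G-UU^\top G$ satisfies $U^\top G_\perp=0$ and $\|G_\perp\|_F^2=\varepsilon$. By (2) we have $Z'=(G+D)(G+D)^\top$, where
$$
D=UKG-G=U(K-U^\top)G_\perp-G_\perp .
$$
The last two terms have orthogonal column spaces, so
$$
\|D\|_F^2\le\Big(\frac{2n}m-1\Big)\varepsilon+\varepsilon=\frac{2n\varepsilon}m .
$$
Finally, $G^\top G=\operatorname{diag}(np_1,\dots,np_r)$ gives $\|G\|=\sqrt{np_{\max}}$. Therefore
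$$
\|Z'-Z\|_F=\|DD^\top+GD^\top+DG^\top\|_F
\le\|D\|_F^2+2\|G\|\,\|D\|_F
\le\frac{2n\varepsilon}m+2\sqrt2\,n\sqrt{\frac{p_{\max}\,\varepsilon}m}.
$$
This proves Theorem 3, and $\varepsilon=0$ gives Theorem 2. ∎

**Remark on repeated observations.** The theorems of [21] also follow if $N$ counts independent draws of entries, with repetition allowed. The estimate for missing a rectangle is unchanged, and $N\le m^2$ was used only to obtain $mp\ge24\log(2m)$. If that inequality fails, the condition on $N$ in [21] gives $N\ge21m^2\log(2m)$. Then every entry of $\widehat Z$ is observed, except with probability at most $m^2(2m)^{-21}\le m^{-2}$.

## 6 Conclusions

We have proved the recovery guarantee of Yang and Jin without general matrix completion theory. A perfect matching and the identity (4) replace the tangent space analysis, the golfing construction and the operator Bernstein estimates. A single sampling lemma controls both the class sizes and the eigenvector sub-matrix. The completion argument depends on the block structure of a label matrix, and it does not give a new proof of completion for arbitrary incoherent matrices.

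## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48, 2002.

[2] Z. Bai, J. Zhao, and Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. In *NeurIPS*, 2024. arXiv:2405.13721.

[3] R. A. Brualdi and H. J. Ryser. *Combinatorial Matrix Theory*. Cambridge University Press, 1991.

[4] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9, 2009.

[5] S. Chaturantabut and D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.*, 32, 2010.

[6] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 61, 2015.

[7] A. Cosse and L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.*, 21, 2021.

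[8] L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inform. Theory*, 66, 2020.

[9] P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1964.

[10] A. Gittens. The spectral norm error of the naïve Nyström extension. arXiv:1110.5305, 2011.

[11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57, 2011.

[12] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[13] P. Hall. On representatives of subsets. *J. London Math. Soc.*, 10, 1935.

[14] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[16] M. Laurent and A. Varvitsiotis. Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. arXiv:1301.6616, 2013.

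[17] B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 12, 2011.

[18] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. In *NIPS*, 2004.

[19] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

[20] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[21] T. Yang and R. Jin. Extracting certainty from uncertainty: transductive pairwise classification from pairwise similarities. In *NIPS*, 2014.
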